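\documentclass{llncs}
\usepackage{amsmath,amssymb}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}
\newcommand{\SL}{\mathsf{SL}}
\newcommand{\nil}{\mathsf{nil}}
\newcommand{\alloc}{\mathsf{alloc}}
\newcommand{\pts}{\hookrightarrow}
\newcommand{\wand}{\mathbin{-\!\!*}}
\newcommand{\Spec}{\mathrm{Spec}}
\newcommand{\id}{\mathit{id}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cJ}{\mathcal{J}}
\renewcommand{\paragraph}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{Memory Spectra in the Bernays-Sch\"onfinkel-Ramsey Fragment of Separation Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
By a theorem of Ramsey, the spectrum of a relational $\exists^*\forall^*$ sentence, that is, the set of sizes of its finite models, is finite or cofinite. We ask what remains of this theorem in Separation Logic, where size means the number of memory locations. We consider sentences with $n$ universal variables, $k$ pointer fields per cell, equality and uninterpreted monadic predicates. Ramsey's conclusion holds for all such sentences if and only if $n\le k$. For $n\le5$ and any $k$, every spectrum is ultimately periodic. The number five is optimal: with six variables and three fields, every set of binary numbers in \textsc{NP} is a spectrum, and so is a \textsc{NEXPTIME}-complete set. With seven variables and two fields, these sets are spectra even without predicates. Periodicity is left open only for $n=6$: for two fields and, if predicates are forbidden, for two to five fields.
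\end{abstract}

\section{Introduction}

Separation Logic ($\SL$) describes the heaps of pointer programs. An entailment between two existentially quantified assertions amounts to the unsatisfiability of a sentence with prefix $\exists^*\forall^*$, and such sentences form the Bernays-Sch\"onfinkel-Ramsey fragment of $\SL$ \cite{RIS}. Inside an SMT solver the memory locations are an uninterpreted sort, which may be finite. Satisfiability then depends on how much memory there is.

As an example, write $x\pts y$ when the cell at $x$ points to $y$, and take the sentence
\begin{equation}\label{eq:odd}
\forall x\forall y~.~(x\not\approx\nil\Rightarrow\alloc(x))\wedge(x\pts y\Rightarrow x\not\approx y\wedge y\pts x).
\end{equation}
It pairs up all locations other than $\nil$, so it is satisfiable exactly in the memories of odd size. Nothing like this happens in the first-order class after which the fragment is named. Ramsey proved his combinatorial theorem in order to show that a relational $\exists^*\forall^*$ sentence has models either of all large sizes or of none \cite{Ramsey}.

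This paper asks which sets of memory sizes an $\exists^*\forall^*$ sentence of $\SL$ can define. The answer depends on the number $n$ of universal variables and the number $k$ of fields. Existential variables are unrestricted, and monadic predicates are allowed unless we say otherwise. There are three results.
\begin{enumerate}
\item All spectra are finite or cofinite if and only if $n\le k$ (Theorem~\ref{thm:ramsey}).
\item If $n\le5$, all spectra are ultimately periodic (Theorem~\ref{thm:five}). This is the main result. We show that a large heap either contains a repeating part, or splits into parts of bounded size which look tree-like to five variables. In the second case, copies of these parts can be glued together and added to the heap.
\item If $k\ge3$ and $n\ge\max(6,k+1)$, every set whose members $N$ are accepted in nondeterministic time $O(\sqrt N)$ is a spectrum (Theorem~\ref{thm:six}). An example is the set of primes. If $k\ge2$ and $n\ge\max(7,k+1)$, the same holds without predicates (Theorem~\ref{thm:seven}).
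\end{enumerate}
Together with the known case $k=1$, this settles periodicity for every pair $(k,n)$ except $(2,6)$. Without predicates, the pairs $(k,6)$ with $2\le k\le5$ remain open.

\paragraph{Related Work}
Reynolds, Iosif and Serban \cite{RIS} introduced the fragment and observed that some of its sentences have only finite models. Their decidability claim for $k\ge2$ was refuted by Echenim, Iosif and Peltier \cite{EIP1}, who also proved \textsc{PSPACE}-completeness for $k=1$ \cite{EIP2}. These papers ask whether a finite or an infinite model exists. We know of no earlier study of the possible sizes.

First-order spectra are the sets accepted in nondeterministic time polynomial in $N$ \cite{JS}; see \cite{DJMM} for a survey. With one unary function and monadic predicates, spectra are ultimately periodic \cite{DFL,GS}, and by the translation in \cite{EIP2} this covers $k=1$. With two unary functions there is a \textsc{NEXPTIME}-complete first-order spectrum \cite{DFL}. With arbitrarily many, one universal variable captures nondeterministic linear time \cite{Grandjean,GO}, a result on which Section~\ref{sec:wild} relies. A function term names a location at no cost, whereas $\SL$ needs a variable for it. This is why a threshold appears here.

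Periodicity is also known for classes of bounded treewidth \cite{FM} and for two-variable logic with counting \cite{KT}. Neither result applies to five variables: the models may have unbounded treewidth and in-degree, and one can say that no two cells hold the same pair of pointers. From the work on two-variable logic we borrow the idea of assembling a structure from a solution of counting equations. Our function $\delta$ is a predimension in the sense of Hrushovski \cite{Hrushovski}.

\section{Preliminaries}

We use the semantics of \cite{RIS}, with one uninterpreted sort $U$ of locations, a constant $\nil$, and data in $U^k$, where $k\ge1$. A \emph{heap} is a finite partial function $h:U\rightharpoonup U^k$, and the locations in its domain are \emph{allocated}. Terms are variables and constants of sort $U$. The atoms are $t\approx t'$, $P(t)$ for a monadic predicate $P$, $\mathsf{emp}$, and $t\mapsto(t_1,\dots,t_k)$. The last one holds when $t$ is not $\nil$ and the heap consists of just this cell.

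Quantifier-free formulae are built from atoms with the Boolean connectives, $*$ and $\wand$. The formula $\psi_1*\psi_2$ holds if the heap splits into a model of $\psi_1$ and a model of $\psi_2$. The formula $\psi_1\wand\psi_2$ holds if adding any disjoint model of $\psi_1$ to the heap gives a model of $\psi_2$. We write $x\pts\mathbf y$ for $x\mapsto\mathbf y*\top$, and $\alloc(x)$ for $x\mapsto(x,\dots,x)\wand\bot$.

\begin{fact}[{\cite[Lemma 5]{EIP1}, restated in \cite[Lemma 1]{EIP2}}]\label{fact:tests}
Over finite $U$, a quantifier-free formula is equivalent to a Boolean combination of the following tests, on its own terms and for integers $m$:
\[t=t',\quad P(t),\quad t\in\mathrm{dom}(h),\quad h(t)=(t_1,\dots,t_k),\]
\[|h|\ge m,\quad |U|\ge m,\quad |U|-|h|\le m.\]
Conversely, $|U|\ge m$ is expressed by a quantifier-free formula.
\end{fact}
The cited statement has neither $\nil$ nor predicates. The first is treated as one more variable, and the second by a case split on the predicate atoms, which do not depend on the heap.

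\paragraph{The Spectrum of a Sentence}
For $n\ge1$, let $\exists^*\forall^n\SL^k$ be the set of sentences $\exists\mathbf x\,\forall y_1\dots\forall y_n~.~\psi$ with $\psi$ quantifier-free. We treat the existential variables as constants. The \emph{spectrum} $\Spec(\varphi)$ is the set of all $N\ge1$ such that $\varphi$ has a model with $|U|=N$.

The spectra of $\exists^*\forall^n\SL^k$ are closed under finite modifications, by the tests $|U|\ge m$. They are also closed under union: when $|U|\ge2$, an equality between two new constants can select one of two matrices.

\section{Periodicity Results}

\subsection{Pumping Lemmas}

Fix a sentence $\varphi\in\exists^*\forall^n\SL^k$. In a finite model, let $C$ be the set of values of the constants, including $\nil$. The \emph{colour} of a location records which predicates of $\varphi$ it satisfies and whether it is allocated. The \emph{fields} of an allocated location $v$ are the components of $h(v)$. Its \emph{cell} $(v,h(v))$ \emph{mentions} $v$ and these fields, and it \emph{lies in} a set $X$ if everything it mentions belongs to $X$.

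Let $Z\supseteq C$, and let $A,B$ be disjoint from $Z$. They have the \emph{same pattern over $Z$} if some colour-preserving bijection $A\to B$, extended by the identity on $Z$, maps the cells lying in $A\cup Z$ onto the cells lying in $B\cup Z$. The \emph{support} $S_Z(A)$ consists of the members of $A$ and their fields outside $Z$. The set $A$ is \emph{closed over $Z$} if $S_Z(A)=A$. A member of $A$ is \emph{isolated in $A$} if no cell lying in $A\cup C$ mentions it.

An \emph{extension} of a model adds new locations and leaves the old colours and cells unchanged. It is \emph{conservative} if every set of at most $n$ locations outside $C$ has the same pattern over $C$ as some set of old locations.

We work with a \emph{sequence} $(M_i)$ of finite models of $\varphi$ whose sizes tend to infinity. The word \emph{bounded} means bounded independently of $i$, and assertions are meant for all large $i$. Whenever finitely many quantities are considered, we pass to a subsequence along which each of them is constant or tends to infinity. We do this first for the number of locations of each colour. A colour, or any other kind of object, is \emph{frequent} if its number of instances tends to infinity. Bounded sets are enumerated, so that their members can be named independently of $i$.

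\begin{definition}
Let $t\ge1$. A sequence is \emph{$t$-pumpable} if, for infinitely many $i$ and all $j\ge1$, the model $M_i$ has a conservative extension with exactly $tj$ new locations, all of frequent colours. It is \emph{rigid} if it is $t$-pumpable for no $t$.
\end{definition}
Every subsequence of a rigid sequence is rigid.

\begin{lemma}\label{lem:reduce}
If no sequence is rigid, then $\Spec(\varphi)$ is ultimately periodic. If every sequence is $1$-pumpable, then $\Spec(\varphi)$ is finite or cofinite.
\end{lemma}
\begin{proof}
Adding locations of frequent colours increases $|h|$, $|U|$ or $|U|-|h|$ only if that number is already large. By Fact~\ref{fact:tests}, the extensions in the definition are therefore models of $\varphi$ when $i$ is large.

If the spectrum is not ultimately periodic, then for each $i$ it contains some $N_i\ge i$ but not $N_i+i!$. Models of these sizes form a rigid sequence. For the second claim, replace $i!$ by $1$.\qed
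\end{proof}

\begin{lemma}\label{lem:pump}
Let $Z\supseteq C$ be bounded. Let $G$ be a fixed nonempty finite set of new locations, with given colours and with fields in $G\cup Z$. Suppose that the following holds for every $A\subseteq G$ of size at most $n$ that is connected by the cells lying in $A\cup Z$: the model $M_i$ contains sets $B$ with the pattern of $A$ over $Z$ and pairwise disjoint supports $S_Z(B)$, whose number tends to infinity. Then the sequence is $|G|$-pumpable.
\end{lemma}
\begin{proof}
Add $j$ copies of $G$, and consider at most $n$ locations of the extension. Keep the old ones and split the new ones into connected parts. Replace these parts, one at a time, by sets $B$ whose supports avoid the locations placed so far, their fields, and the fields of $Z$. No further cell appears, so the pattern is preserved.\qed
\end{proof}

\begin{lemma}\label{lem:closed}
If unboundedly many sets of size at most $s$ are closed over a bounded set $Z\supseteq C$, then the sequence is $t$-pumpable for some $t\le s$.
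\end{lemma}
\begin{proof}
By the sunflower lemma \cite{ER}, unboundedly many of these sets form a sunflower, with core $R$ say. The petals are disjoint and closed over $Z\cup R$, and unboundedly many of them have the same pattern over it. Apply Lemma~\ref{lem:pump} to a copy of one such petal.\qed
\end{proof}
Since $Z$ may depend on $i$ in any way, the bound that this lemma gives for a rigid sequence depends only on $s$ and $|Z|$.

\begin{lemma}\label{lem:isolated}
Suppose that the sequence is not $1$-pumpable. To show that a set $A$ of at most $n$ locations of an extension has the pattern of an old set over $C$, we may first delete from $A$ any isolated members of frequent colours.
\end{lemma}
\begin{proof}
Put the deleted members back one at a time. Let $X$ consist of $C$ and the old locations chosen so far. By Lemma~\ref{lem:closed}, only boundedly many singletons are closed over $X$. So there is a location $v\notin X$ of the required colour that is not a field of $X$ and has a field outside $X\cup\{v\}$. No cell lying in $X\cup\{v\}$ mentions $v$.\qed
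\end{proof}

\begin{lemma}\label{lem:band}
Let the sequence be rigid. Let $X_1,\dots,X_L$ be sets of bounded size in $M_i$, such that the indices of the sets containing any given location form an interval. Suppose that all but boundedly many locations of their union have a cell that lies in some $X_a$. Then the union is bounded.
\end{lemma}
\begin{proof}
Suppose not. After repeatedly deleting sets contained in their predecessor, each set contains a location that occurs in no earlier one, and $L$ is unbounded. Let $Z$ consist of $C$ and the excepted locations. As long as some location outside $Z$ belongs to unboundedly many of the sets, keep only those sets and add the location to $Z$. It then belongs to all remaining sets, so this happens boundedly often. At the end, every location outside $Z$ belongs to at most $r$ of the remaining sets, for some constant $r$.

Let $B_a$ be the set of locations outside $Z$ that first occur in $X_a$. For all but boundedly many $a$, the set $B_a$ is nonempty and its fields belong to $Z\cup B_{a-r}\cup\dots\cup B_{a+r}$. Describe its colours and cells, using relative positions, by a letter of a fixed finite alphabet. This gives words of unbounded length.

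Put $m=2rn+1$. These words have unboundedly long stretches in which all factors of length $m$ are frequent, and within such a stretch some factor of length $m$ repeats. Hence there is a periodic word all of whose factors of length $m$ are frequent. Close it into a cycle of length greater than $3m$, and let $G$ be the set of cells that this cycle describes. A connected set of at most $n$ locations of $G$ fits into $m$ consecutive letters, so it has a copy at each occurrence of that factor. Distant copies have disjoint supports. Lemma~\ref{lem:pump} now contradicts rigidity.\qed
\end{proof}

\subsection{No More Variables than Fields}

\begin{theorem}\label{thm:ramsey}
All spectra of $\exists^*\forall^n\SL^k$ are finite or cofinite if and only if $n\le k$. This holds both with and without monadic predicates.
\end{theorem}
\begin{proof}
Let $n\le k$, and suppose that some sequence is not $1$-pumpable. By Lemma~\ref{lem:closed}, only boundedly many locations are unallocated, so some allocated colour is frequent. Add any number of locations of this colour, each pointing to $k$ distinct old locations outside $C$. A new location is isolated in every set of size at most $n$. By Lemma~\ref{lem:isolated} the extension is conservative, a contradiction. Now apply Lemma~\ref{lem:reduce}.

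If $n>k$, we can require the $k$ fields of each cell to be equal. Sentence (\ref{eq:odd}) then defines the odd numbers.\qed
\end{proof}

\subsection{Five Variables: Decomposing the Heap}

In this section and the next, we assume that $n=5$, that $k\le4$, and that $(M_i)$ is rigid. We shall derive a contradiction.

Let $K$ consist of $C$, the fields of $C$, the locations whose colour is not frequent, and the members of all sets of size at most $5$ that are closed over $C$. It is bounded by Lemma~\ref{lem:closed}. Put $V=U\setminus K$ and $S=S_K$, and write $S(v)$ for $S(\{v\})$. All of $V$ is allocated.

A location of $V$ is \emph{exceptional} if it has a field in $K\setminus C$ and belongs to a set of size at most $5$ that is closed over $K$. There are boundedly many of these. The other locations of $V$ are \emph{ordinary}. The next fact is immediate from the definitions.

\begin{fact}\label{fact:ordinary}
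Let $A\subseteq V$. A cell that lies in $A\cup C$ and mentions a member of $A$ is the cell of an ordinary location.
\end{fact}

For $D\subseteq V$, let $\delta(D)=|S(D)|-|D|$. This counts the locations of $V\setminus D$ to which $D$ points. A \emph{small set} is a nonempty set $D$ of ordinary locations with $|S(D)|\le5$. Every small set has $\delta\ge1$. Indeed, if $\delta(D)=0$ then $D$ is closed over $K$. Its members are ordinary, so it is closed over $C$, and hence contained in $K$.

\begin{definition}
The \emph{joints} are the connected components of the hypergraph on $V$ whose edges are the supports of the small sets with $\delta=1$. The members of these small sets are \emph{inner}, and the other locations of $V$ are \emph{roots}.

Two ordinary roots are \emph{neighbours} if they belong to a common small set with $\delta=2$, or if the support of one contains the support of the other. The \emph{pieces} are the connected components of this graph. A piece $P$ is \emph{incident} to the joints that meet $S(P)$.
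\end{definition}

The support of an inner location is contained in its joint, and a small set that contains a root has $\delta\ge2$. Moreover, for a small set $Y$ and a joint $J$ that meets $S(Y)$,
\begin{equation}\label{eq:surplus}
|S(Y)\cap J|>|\{v\in Y\cap J: v\text{ is inner}\}|,
\end{equation}
because the set on the right is empty or small, and its support lies in $S(Y)\cap J$.

The number five matters because of the following lemma.

\begin{lemma}\label{lem:five}
Let $u,v$ belong to different pieces, and let $S(u)\cup S(v)\subseteq B\subseteq V$ with $|B|\le5$. Then $|S(u)\cup S(v)|=5$, neither support equals $B$, and no other ordinary location has its support in $B$.
\end{lemma}
\begin{proof}
If the union had at most four elements, then $\delta(\{u,v\})\le2$. A third location $w$ would give $\delta(\{u,v,w\})\le2$. In both cases $u$ and $v$ would be neighbours, as they would be if one support were $B$.\qed
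\end{proof}

\begin{lemma}\label{lem:degree}
Each $w\in V$ belongs to the supports of boundedly many small sets with $\delta=1$. Each root $w$ belongs to boundedly many small sets with $\delta=2$.
\end{lemma}
\begin{proof}
Otherwise the supports of the sets $Y$ in question contain a sunflower with a core $R\ni w$ and unboundedly many nonempty petals. Discard the petals that contain a field of $R$. Each remaining $Y$ satisfies $S(Y\cap R)\subseteq R$.

In the first case $Y\cap R$ is empty or small, so $|R\setminus Y|\ge1$. In the second case it is small and contains a root, so $|R\setminus Y|\ge2$. In both cases $R$ contains all $\delta(Y)$ members of $S(Y)\setminus Y$. The petal is then contained in $Y$, hence closed over $K\cup R$. This contradicts Lemma~\ref{lem:closed}.\qed
\end{proof}

\begin{lemma}\label{lem:joints}
Every joint has at most one root, and the joints have bounded size.
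\end{lemma}
\begin{proof}
For all $X,Y\subseteq V$ we have
\[\delta(X\cup Y)=\delta(X)+\delta(Y)-\bigl(|S(X)\cap S(Y)|-|X\cap Y|\bigr).\]
If $Y$ is small and the supports meet, the bracket is at least $1$, since $X\cap Y$ is empty or small. By induction, a union of small sets with $\delta=1$ whose supports are connected has $\delta\le1$. This proves the first claim.

Join two small sets with $\delta=1$ if their supports meet. By Lemma~\ref{lem:degree}, this graph has bounded degree. Unbounded joints would therefore give unboundedly long shortest paths $Y_1,\dots,Y_L$. Only consecutive supports on such a path meet, and the union has $\delta\le1$. The sets $S(Y_a)\cup K$ would contradict Lemma~\ref{lem:band}.\qed
\end{proof}

\begin{lemma}\label{lem:pieces}
The pieces have bounded size.
\end{lemma}
\begin{proof}
We begin with the first kind of neighbours. Join two small sets with $\delta=2$ if they share a root. This graph has bounded degree, so it is enough to bound its shortest paths $Y_1,\dots,Y_L$. Let $D_a$ be the set of roots in $Y_a$, and $\cJ_a$ the set of joints that meet $S(Y_a)$. Only consecutive sets $D_a$ meet. Summing (\ref{eq:surplus}) over $\cJ_a$ gives $|\cJ_a|\le|D_a|+2$.

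For $a>1$, let $W$ consist of $D_{a-1}\cap D_a$ and of the inner members of $Y_a$ that lie in joints of $\cJ_{a-1}$. Then $S(W)$ lies in these joints. Since $W$ contains a root, $\delta(W)\ge2=\delta(Y_a)$, that is,
\[|S(Y_a)\setminus S(W)|\le|Y_a\setminus W|.\]
The set $Y_a\setminus W$ consists of $D_a\setminus D_{a-1}$ and of the inner members of $Y_a$ in joints of $\cJ_a\setminus\cJ_{a-1}$. Summing (\ref{eq:surplus}) over those joints gives
\[|\cJ_a\setminus\cJ_{a-1}|\le|D_a\setminus D_{a-1}|.\]

Consider $e_a=|\cJ_1\cup\dots\cup\cJ_a|-|D_1\cup\dots\cup D_a|$. It is nonnegative, because distinct roots lie in distinct joints. We have shown that $e_1\le2$ and that $e_a$ never increases. It decreases whenever a joint of $\cJ_a\setminus\cJ_{a-1}$ has occurred before, so this happens for at most two indices $a$.

If $L$ is unbounded, there is thus an unboundedly long subpath on which each joint occurs at an interval of indices. Applying the same count to this subpath, all but two of its joints have their root in one of its sets $D_a$. The sets $K\cup\bigcup\cJ_a$ are bounded by Lemma~\ref{lem:joints}, and they contradict Lemma~\ref{lem:band}.

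It remains to treat neighbours $u\ne v$ with $S(u)\subseteq S(v)$ that are not of the first kind. Then $|S(v)|=5$, and $u$ is the only other ordinary location with support in $S(v)$. Since $k\le4$, no support is larger, so $u$ is the only neighbour of $v$. We claim that $v\in S(u)$. Each $u$ then has at most four such neighbours $v$, which completes the proof.

Suppose that $v\notin S(u)$ in infinitely many $M_i$. By Fact~\ref{fact:ordinary}, the only cell lying in $S(v)\cup C$ that mentions $v$ is its own. Add any number of locations with the colour and the fields of $v$. In a set of size at most five, a new location is isolated unless the set consists of it and its four fields. In that case the set has the pattern of $S(v)$. By Lemma~\ref{lem:isolated}, this contradicts rigidity.\qed
\end{proof}

\subsection{Five Variables: Extending the Heap}

We now build an extension from copies of pieces and joints. Some joints cannot be copied, because they are too rare, and the new pieces must point to the originals. Naming these joints can make further joints rare. The levels defined below stop this regress.

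\paragraph{Types.}
Order the locations of each joint, and the joints incident to each piece, arbitrarily. The \emph{shape} of a joint lists the colours of its locations, the position of its root, and its inner cells. Each field is given by its position in the joint or in $K$. Let $\cZ$ be a bounded set of joints.
\begin{itemize}
\item The \emph{$\cZ$-type of a piece} lists the shapes of its incident joints, names those that belong to $\cZ$, and describes the cells of its members by positions in these joints or in $K$.
\item A piece of $\cZ$-type $\tau$ \emph{uses the port} $(\tau,\ell)$ at its $\ell$-th joint.
\item The \emph{$\cZ$-type of a joint} consists of its shape, its name if it belongs to $\cZ$, and, for each port, the number of pieces that use it there, counted up to three.
\end{itemize}
By Lemmas~\ref{lem:joints} and~\ref{lem:pieces}, there are finitely many types. If $\cZ'\subseteq\cZ$, the $\cZ$-type determines the $\cZ'$-type.

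\paragraph{Levels.}
Let $d$ bound the number of joints incident to a piece. We define bounded sets $\cZ_1\subseteq\dots\subseteq\cZ_{d+2}$. The set $\cZ_1$ consists of the joints that have no ordinary root, or that contain a field of $K$ or of an exceptional location. It is bounded, since a joint without a root is closed over $K$. To obtain $\cZ_{t+1}$, add to $\cZ_t$:
\begin{itemize}
\item every joint whose $\cZ_t$-type is not frequent;
\item for each $\cZ_t$-type of pieces, the joints of a largest family of its instances no two of which share a joint outside $\cZ_t$, provided that this family is bounded.
\end{itemize}
The \emph{level} of a piece is the least $t$ such that none of its joints belongs to $\cZ_{t+1}\setminus\cZ_t$. It is at most $d+1$. The \emph{anchors} of the piece are its joints in $\cZ_t$. Its other joints lie outside $\cZ_{t+1}$, which gives the following.

\begin{fact}\label{fact:level}
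Let $P$ be a piece of level $t$, and let $J$ be a joint of $P$ that is not an anchor. Then the $\cZ_t$-type of $J$ is frequent. Moreover, there are unboundedly many pieces with the $\cZ_t$-type of $P$, no two of which share a joint outside $\cZ_t$.
\end{fact}

From now on, \emph{type} means $\cZ_{d+2}$-type. The type of a piece determines its level and its anchors.

\paragraph{The Extension.}
Choose two members of the sequence such that each frequent type $\rho$, of pieces or of joints, has $x_\rho>0$ more instances in the second than in the first. The other types have equally many instances in both. Create $x_\rho$ new objects of each frequent type $\rho$. At least one type of joints is frequent, since joints are bounded.

For each port $p=(\tau,\ell)$ with $\tau$ frequent, of level $t$, we choose the $\ell$-th joint of the new pieces of type $\tau$ by the first applicable rule.
\begin{enumerate}
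\item If it is an anchor, use the old joint of that name.
\item If some joint of $M_i$ has at least three users of $p$, then its $\cZ_t$-type is frequent by Fact~\ref{fact:level}. Use a new joint whose type refines this $\cZ_t$-type.
\item Otherwise, each type $\sigma$ of joints gives the exact number $m_{\sigma,p}$ of users of $p$. Counting the pieces of type $\tau$ in the two models and subtracting, we get $x_\tau=\sum_\sigma m_{\sigma,p}\,x_\sigma$, where $\sigma$ ranges over the frequent types. Distribute the new pieces so that each new joint of type $\sigma$ receives $m_{\sigma,p}$ of them.
\end{enumerate}

The new pieces and new joints form a finite bipartite multigraph. Replace it by a finite covering graph without cycles of length at most six, keeping the anchors. Such a cover exists because free groups are residually finite. A disjoint union of $j$ copies of it is again such a cover. For any $j\ge1$ and any large $i$, add this union to $M_i$, with colours and cells as prescribed by the types, and call the result $M'$.

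Every new root receives exactly one cell. Indeed, a joint of frequent type has an ordinary root, so exactly one of its ports is used by a piece containing that root. The type of that piece is frequent, and the port falls under rule 3. No old location receives a cell, since the root of an anchor belongs to at most one piece, whose type is therefore not frequent.

Thus $M'$ is an extension by locations of frequent colours, and their number is $j$ times a positive constant. We regard the new locations as ordinary members of $V$, so Fact~\ref{fact:ordinary} still holds.

\begin{fact}\label{fact:two}
The support of a member of a new piece meets at least two new joints.
\end{fact}
\begin{proof}
Its own joint is new. Suppose that all other joints met by the support are anchors. Then, in each of the unboundedly many pieces of this type in $M_i$, the corresponding joint is closed over $K\cup\bigcup\cZ_{d+2}$. This contradicts Lemma~\ref{lem:closed}.\qed
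\end{proof}

\begin{lemma}\label{lem:map}
Take at most three pieces of $M'$, such that at most two are new or all have a common new joint. There is a map $\pi$ into $M_i$, defined on their joints and on all old locations, with the following properties. It fixes the old locations and maps each of these joints onto a joint of the same shape. It maps the given pieces onto pairwise distinct pieces, preserving their cells.
\end{lemma}
\begin{proof}
A new piece that shares no new joint with the others is sent to an unused instance of its type. Suppose that two or three share a new joint $J$. They share no other, as there are no $4$-cycles. Send $J$ to a joint $J^*$ of the same type that is incident to none of the given old pieces.

The pieces attached to $J$ by rule 3 are sent to distinct users of the same ports at $J^*$. For a piece of level $t$ attached by rule 2, at least three pieces with its $\cZ_t$-type have $J^*$ in the same position. We pick an unused one. In all cases the anchors are preserved.\qed
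\end{proof}

\begin{lemma}\label{lem:conservative}
The extension $M'$ is conservative.
\end{lemma}
\begin{proof}
Let $A$ be a set of at most five locations of $M'$ outside $C$. By Lemma~\ref{lem:isolated}, we may assume that no member of $A\setminus K$ is isolated. Call a piece \emph{active} if it has a member $u$ with $S(u)\subseteq A$, and fix one such \emph{witness} for each active piece.

\paragraph{Case 1: at least two pieces are active.}
Let $u,v$ be any two witnesses. By Lemmas~\ref{lem:map} and~\ref{lem:five}, the set $\pi(S(u)\cup S(v))$ has five elements. Hence $S(u)\cup S(v)=A$, the set $A$ avoids $K$, and $\pi$ is injective on $A$.

Suppose that there is a third witness. If Lemma~\ref{lem:map} applies to the three pieces, their images contradict Lemma~\ref{lem:five}. Otherwise all three are new and have no common new joint. Any two of the three supports cover $A$, so each new location of $A$ lies in exactly two of them. The new locations common to two supports lie in a single joint, as there are no $4$-cycles. By Fact~\ref{fact:two}, these three sets of locations are nonempty and lie in three distinct joints. This gives a $6$-cycle, which is impossible.

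So exactly two pieces are active. An ordinary location with support in $A$ is inner or belongs to one of these pieces, so $\pi$ preserves its cell. By Lemma~\ref{lem:five}, the only ordinary locations with support in $\pi(A)$ are $\pi(u)$ and $\pi(v)$. The only ones with support in $A$ are therefore $u$ and $v$. By Fact~\ref{fact:ordinary}, $A$ and $\pi(A)$ have the same pattern over $C$.

\paragraph{Case 2: at most one piece is active.}
We construct an injection $\pi$ of $A\cup K$ into $M_i$ that fixes the old locations and preserves the pattern of $A\setminus K$ over $K$. This is sufficient. Let $A_0$ consist of the old locations of $A$ and, if a new piece $P$ is active, of the locations of $A$ in the joints of $P$. We first define $\pi$ on $A_0$. If no new piece is active, it is the identity.

Otherwise let $P$ have witness $u$ and level $t$. By Fact~\ref{fact:level}, there is a piece $P^*$ of the same $\cZ_t$-type whose joints outside $\cZ_t$ avoid the old locations of $A$ and their fields. These joints also avoid the fields of $K$, since $\cZ_1\subseteq\cZ_t$. Map the joints of $P$ onto those of $P^*$. This is injective on the union of these joints with $A_0\cup K$, and it preserves all cells lying in $A_0\cup K$.

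Conversely, suppose that the cell of $\pi(w)$ lies in $\pi(A_0)\cup K$, where $w\in A_0\cup K$. If $w$ is old, inner or a member of $P$, then this cell is the image of the cell of $w$, which lies in $A_0\cup K$. Otherwise $\pi(w)$ is an ordinary root outside $P^*$. Apply Lemma~\ref{lem:five} to $\pi(u)$, $\pi(w)$ and $B=\pi(A_0\setminus K)$. We find that $A=A_0$ avoids $K$, that $S(u)\ne A$, and that $u$ is the only ordinary location with support in $A$. By Fact~\ref{fact:ordinary}, a location of $A\setminus S(u)$ is isolated, contrary to our assumption. So $\pi$ preserves the pattern on $A_0$.

Finally, consider the remaining new joints $J$ that meet $A$, one at a time. They are incident to no active piece, so the only cells lying in $A\cup K$ that mention them are their own inner cells. Map $J$ to a joint of the same type that avoids the locations placed so far and their fields, and that is not closed over these locations together with $K$. Such a joint exists by Lemma~\ref{lem:closed}, because the type is frequent. It lies outside $\cZ_1$, so it also avoids the fields of $K$. Its root has a field outside the joint, outside $K$ and outside the placed locations. Hence only its inner cells are added to the pattern, as required.\qed
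\end{proof}

\begin{theorem}\label{thm:five}
For every $k$, each sentence of $\exists^*\forall^5\SL^k$, with or without monadic predicates, has an ultimately periodic spectrum.
\end{theorem}
\begin{proof}
For $k\ge5$, use Theorem~\ref{thm:ramsey}. For $k\le4$, Lemma~\ref{lem:conservative} shows that a rigid sequence would be pumpable. So no sequence is rigid, and Lemma~\ref{lem:reduce} applies.\qed
\end{proof}

Conversely, every ultimately periodic set is a spectrum, already for $n=3$ and $k=1$. Reserve $r\ge1$ named locations and partition the others by $p$ predicates. Require the heap to permute these other locations and to shift the predicates cyclically. The spectrum is $\{r+pj:j\ge0\}$, and unions and finite modifications give the rest.

\section{Non-periodicity Results}\label{sec:wild}

Let $\mathcal N$ be the class of sets of positive integers that a nondeterministic Turing machine accepts in time $O(\sqrt N)$, on input $N$ in binary. It contains \textsc{NP} and, by padding, a \textsc{NEXPTIME}-complete set.

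We use the following theorem of Grandjean and Olive \cite{GO}, which extends \cite{Grandjean}. Suppose that an isomorphism-closed class of finite structures is recognized by a nondeterministic RAM in time linear in the size of the domain. Then it is defined by a sentence $\exists\mathbf f\,\forall x~.~\theta$, where $\theta$ is quantifier-free and the symbols $\mathbf f$ have arity at most one. No built-in order is needed.

A \emph{system} consists of a finite set $F$ of unary function symbols, including three symbols $\id,p,q$, a subset $F_0\subseteq F$, finitely many \emph{laws} $e=f\circ g$ with $e,f,g\in F$, and a set $T$ of equivalence relations on $F$. A \emph{solution} on a set $X$ interprets the symbols as functions $X\to X$ such that $\id$ is the identity, the members of $F_0$ are constant, the laws hold, and for every $x\in X$ the relation $\tau(x)=\{(f,g):f(x)=g(x)\}$ belongs to $T$.

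\begin{lemma}\label{lem:system}
For each $L\in\mathcal N$ there is a system with the following property. For $m\ge2$ and $1\le c,r\le m$, we have $cm+r\in L$ if and only if the system has a solution on $m$ elements in which $p$ has exactly $c$ fixed points and $q$ has exactly $r$.
\end{lemma}
\begin{proof}
Consider the structures $(X,P,Q)$, with $P,Q\subseteq X$, such that $|P|\cdot|X|+|Q|\in L$. This number is $O(|X|^2)$ and can be computed in linear time, so the cited theorem applies. Represent each unary predicate by the set of fixed points of a function, using $p$ and $q$ for $P$ and $Q$. Introduce a function symbol for each subterm of $\theta$, and define it by a law, as the identity, or as a constant function. Then $\theta$ becomes a condition on $\tau(x)$.\qed
\end{proof}

Both constructions below follow one plan. A fixed number $r$ of \emph{spare} locations, including $\nil$, are named by distinct constants. All other locations are allocated and are divided into $c$ \emph{kinds}, where $c$ depends only on the system. One kind is $X$. The axioms force all kinds to have the same size $m$ and the heap to encode a solution on $X$. Conversely, every solution is encoded by some model.

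In both encodings, $\tau(x)$ can be read with at most two variables. Using $c$ distinct constants of kind $X$, we can therefore say that $p$ has exactly $c$ fixed points, and likewise that $q$ has exactly $r$. This adds no kinds. For large $m$, the sentence then has a model of size $cm+r$ if and only if $cm+r\in L$. Taking the union over $c$ consecutive values of $r$, and making a finite modification, we obtain the spectrum $L$.

Below, displayed variables range over locations that are not spare, and omitted fields are $\nil$.

\subsection{Six Variables with Monadic Predicates}

\begin{theorem}\label{thm:six}
If $k\ge3$ and $n\ge\max(6,k+1)$, then every set in $\mathcal N$ is the spectrum of a sentence of $\exists^*\forall^n\SL^k$ with monadic predicates.
\end{theorem}
\begin{proof}
Predicates give the kind of each location and a relation $\tau(x)\in T$ for each $x\in X$. There is a kind $M_f$ for each $f\in F$, whose cells hold two pointers to $X$. There is a kind $Q_\lambda$ for each law $\lambda$, whose cells hold three pointers to $X$. List these kinds as $R_1,\dots,R_s$, and add \emph{supply} kinds $W_1,\dots,W_s$. A cell of kind $X$ points to $W_1$. A cell of kind $W_a$ points to $R_a$ and to $W_{a+1}$, where $W_{s+1}=X$. These formats are imposed with $k+1$ variables.

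With five variables, we require that each pointer of $X$ and of $W_a$, and the first pointer of $M_f$, is injective on its kind. We also require that distinct cells of kind $Q_\lambda$ have distinct contents. Then
\[|X|\le|W_1|\le\dots\le|W_s|\le|X|\qquad\text{and}\qquad|W_a|\le|R_a|.\]
Since $|M_f|\le|X|$, the cells of kind $M_f$ form the graph of a total function $f$ on $X$.

For each law $\lambda:e=f\circ g$ and each cell $v\pts(x,y,z)$ of kind $Q_\lambda$, we require:
\begin{align*}
M_g(w)\wedge w\pts(x,u)&\Rightarrow u\approx y,\\
M_f(w)\wedge w\pts(y,u)&\Rightarrow u\approx z,\\
M_e(w)\wedge w\pts(x,u)&\Rightarrow u\approx z.
\end{align*}
This takes six variables. A cell of kind $Q_\lambda$ is now determined by $x$, so $|Q_\lambda|=|X|$. Hence every $x$ has such a cell, and $e(x)=f(g(x))$.

Finally, for cells $w\pts(x,y)$ of kind $M_f$ and $w'\pts(x,y')$ of kind $M_g$, we require that $y\approx y'$ if and only if $(f,g)\in\tau(x)$. We require that $y\approx x$ when $f=\id$, and that $y$ equals a dedicated constant when $f\in F_0$. Every finite model thus encodes a solution. Conversely, a solution gives a model with one cell of each kind for each element of $X$.\qed
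\end{proof}

\subsection{Seven Variables without Predicates}

With two fields and no predicates, a cell that holds two pointers has no room to record its kind. Three such cells already take seven variables. We therefore arrange the heap so that a single axiom, which tests no kinds in its premise, expresses all the laws.

\begin{theorem}\label{thm:seven}
If $k\ge2$ and $n\ge\max(7,k+1)$, then every set in $\mathcal N$ is the spectrum of a sentence of $\exists^*\forall^n\SL^k$ without predicates.
\end{theorem}
\begin{proof}
Some spare locations serve as \emph{labels}. With $k+1$ variables, we require each location that is not spare to be a \emph{tag}, holding one pointer and a label, or a \emph{pair}, holding two pointers. Pointers lead to locations that are not spare, and both fields of a pair are tags. The label of a tag determines its kind. The kind of a pair is determined by the kind of its first field.

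For each $f\in F$ and each law $\lambda:e=f\circ g$, we have the following kinds, shown with the kinds to which they point:
\[\begin{array}{llll}
\text{tags:}\quad & D_f\to X, & A_\lambda\to X, & B_\lambda\to X,\\
\text{pairs:}\quad & M_f\to(D_f,X),\quad & G_\lambda\to(A_\lambda,D_f),\quad & E_\lambda\to(B_\lambda,A_\lambda).
\end{array}\]
The label of a tag of kind $D_f$ also carries a relation from $T$. List these kinds as $R_1,\dots,R_s$. The remaining kinds are the pairs $W_a\to(W'_a,W''_a)$ and the tags $X\to W_1$, $W'_a\to R_a$ and $W''_a\to W_{a+1}$, where $W_{s+1}=X$. Five variables suffice to impose these formats.

We require the pointer of each kind of tags to be injective. We require the same for the first pointer of $M_f$ and $G_\lambda$, the second pointer of $E_\lambda$, and both pointers of $W_a$. For pairs this takes six variables, since the label and the position of the common field identify the kind.

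As before, all kinds have size $|X|$, and these injections are bijections. So each $x\in X$ has exactly one tag $d_f(x)$, $a_\lambda(x)$ and $b_\lambda(x)$ of the respective kinds pointing to it. The pairs of kind $M_f$ hold $(d_f(x),f(x))$, for a total function $f$.

Write $u\xrightarrow{R}x$ when $u$ is a tag of kind $R$ that points to $x$. Whenever
\[w\pts(u,y)\wedge u\xrightarrow{D_f}x\wedge w'\pts(u',y')\wedge u'\xrightarrow{D_g}x,\]
we require that $u$ and $u'$ carry the same relation $\tau$, and that $y\approx y'$ if and only if $(f,g)\in\tau$. The conditions on $\id$ and $F_0$ need only $w,u,y,x$. For each law $\lambda:e=f\circ g$, we add:
\begin{align*}
w\pts(u,y)\wedge u\xrightarrow{D_g}x\wedge a\xrightarrow{A_\lambda}x\wedge z\pts(a,v)&\Rightarrow v\xrightarrow{D_f}y,\\
w\pts(u,y)\wedge u\xrightarrow{D_e}x\wedge a\xrightarrow{A_\lambda}x\wedge z\pts(v,a)&\Rightarrow v\xrightarrow{B_\lambda}y.
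\end{align*}
These say that the pairs of kind $G_\lambda$ hold $(a_\lambda(x),d_f(g(x)))$, and that those of kind $E_\lambda$ hold $(b_\lambda(e(x)),a_\lambda(x))$. The last axiom is
\[z\pts(v,a)\wedge z'\pts(a,u)\wedge w\pts(u,y)\Rightarrow\bigvee_\lambda v\xrightarrow{B_\lambda}y.\]
By the list of formats, its premise can hold only when $v,a,u,y$ have the kinds $B_\lambda,A_\lambda,D_f,X$, for some law $\lambda:e=f\circ g$. It has one such instance for each $x\in X$, namely the one with $v=b_\lambda(e(x))$ and $y=f(g(x))$. So the axiom says exactly that the laws hold.

Each of these axioms has seven variables. Every finite model encodes a solution, and every solution gives a model with one location of each kind for each element of $X$.\qed
\end{proof}

\section{Conclusions and Future Work}

Ramsey's theorem on spectra carries over to $\exists^*\forall^n\SL^k$ exactly when $n\le k$. Its weaker form, ultimate periodicity, holds up to five universal variables for any number of fields. It fails with six variables when there are three fields and monadic predicates, and with seven variables when there are two fields and no predicates.

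We have not decided periodicity for six variables and two fields, nor for six variables and two to five fields without predicates. Six variables can see three binary cells that form a cycle through an anchor, and our construction does not control such cycles. The proof of Theorem~\ref{thm:five} also gives no bounds on the period or on the threshold. It would be useful to know whether these can be computed from the sentence.

\end{document}
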